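# On the power of two-sample tests based on the minimal spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples of comparable sizes, with $N$ points in all, are drawn from densities on $\mathbb R^d$, $d\ge2$. We ask how small a difference between the densities can be detected from the minimal spanning tree of the pooled sample, with its labels and edge lengths. If no smoothness is assumed, the answer is
$$\rho_N=N^{-(d+1)/(4d)}(\log N)^{-(d-1)/(4d)}.$$
An exactly distribution-free test, computed along a traversal of the tree, detects departures of larger order from every density in every fixed square-integrable direction. For departures of smaller order, there are irregular densities at which all tests based on the tree are powerless along a subsequence. We also prove that the multivariate Smirnov test of Friedman and Rafsky is universally consistent for $d=2$, but not for any $d\ge3$. The main tool is a sharp bound, valid for all densities, on the number of long branches of the tree.

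*AMS subject classifications.* Primary 62H15; secondary 62G10, 60D05.

*Key words and phrases.* Two-sample problem, minimal spanning tree, detection threshold, multivariate Smirnov test.

## 1. Introduction and results

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from densities $f$ and $g$ on $\mathbb R^d$, and put $N=m+n$. On the line, one tests $H_0\colon f=g$ by sorting the pooled sample and inspecting the sequence of labels. Friedman and Rafsky [9] proposed that for $d\ge2$ the minimal spanning tree (MST) should replace the sorted list, and built on it versions of the runs test and of the Smirnov test. Henze and Penrose [10] proved that the runs test is asymptotically distribution-free and consistent against all $f\ne g$. We know of no corresponding consistency result for the Smirnov test.

Later work on power deals with particular statistics. Bhattacharya [3] showed that the runs test has zero Pitman efficiency. For the related nearest neighbor test in smooth families, the detection threshold is $N^{-1/4}$ when $d\le8$ and depends on the direction when $d\ge9$ (see [4] and [13]). Here we ask what the best test based on the tree can achieve. As in [10], the densities are arbitrary.

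Throughout, $d\ge2$. Limits are taken in the *usual limiting regime* of [10], in which $N\to\infty$ and $p_N:=m/N\to p\in(0,1)$. We write $q_N=1-p_N$ and $q=1-p$. A finite set $\omega\subset\mathbb R^d$ is *nice* if its interpoint distances are distinct. It then has a unique MST $\mathscr T(\omega)$, and $xy$ is an edge of $\mathscr T(\omega)$ exactly when no chain of shorter steps in $\omega$ joins $x$ to $y$. Let $\mathscr T$ be the MST of the pooled sample.

The *marked tree* is $\mathscr T$ regarded as an abstract graph, with the sample label attached to each vertex and the length to each edge. A *tree test* is a test, possibly randomized, that depends on the data only through the marked tree. Examples are the runs test and the MST versions of the tests in [7] and [8].

Choose a root, and list the vertices $Z_1,\dots,Z_N$ of $\mathscr T$ in the order in which a depth-first search first meets them. Any measurable rule that ignores the labels may be used. The *height-directed* rule of [9] takes a root of maximal eccentricity in the graph distance, and visits the subtrees below each vertex in increasing order of height. If its ties are broken by edge lengths, it uses only the marked tree. Put
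$$y_i=\mathbf 1\{Z_i\text{ is one of the }X\text{'s}\}-p_N .$$
Under $H_0$ all arrangements of the labels are equally likely, so every function of $(y_1,\dots,y_N)$ is exactly distribution-free. Set
$$\beta_N=(N/\log N)^{1-1/d},\qquad \kappa_N=N/\beta_N,\qquad \rho_N=(N\kappa_N)^{-1/4}.$$
For an integer $K\ge1$, cut $\{1,\dots,N\}$ into consecutive *blocks* $I$ of length $K$, the last possibly shorter. With $K_k=\lceil2^{-k}\kappa_N\rceil$, define
$$U_K=\frac1{\sqrt{NK}}\sum_I\ \sum_{i,j\in I,\ i\ne j}y_iy_j,\qquad U=\max_{k\ge1}\frac{U_{K_k}}k .$$
Fix $\alpha\in(0,1)$. The *block test* rejects $H_0$ when $U$ exceeds the $(1-\alpha)$-quantile of its null distribution.

For alternatives $(f_N,g_N)$ that vary with $N$, define $\Delta_N\ge0$ by
$$\Delta_N^2=\int\frac{(f_N-g_N)^2}{f_N+g_N}\,dx .$$
Call the sequence *regular* if the measures with densities $f_N+g_N$ are tight and, for some bounded continuous $\psi$ and all large $N$,
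$$\Big|\int\psi\,(f_N-g_N)\,dx\Big|\ge\Delta_N. \tag{1}$$
Every fixed pair $f\ne g$ is regular. So is every sequence of pairs of densities $f_N=f$, $g_N=(1+\varepsilon_Nh)f$ with $0\ne h\in L^2(f)$ and $0<\varepsilon_N\le1$. In that case $\Delta_N$ is of exact order $\varepsilon_N$.

**Theorem 1.** *In the usual limiting regime, the power of the block test tends to $1$ along every regular sequence with $\Delta_N/\rho_N\to\infty$.*

No tree test improves on this rate for all densities. Let $Q=[-1,1]\times[0,1]^{d-1}$. Let $\mathscr F$ be the set of densities on $Q$ that are even in the first coordinate $x_1$; it is complete in the $L^1$ metric. A subset is *residual* if it contains a countable intersection of dense open sets, and it is then dense by Baire's theorem. Given $0<\varepsilon_N\le1$ and $f\in\mathscr F$, let $\delta_N(f)$ be the total variation distance between the laws of the marked tree under $g=f$ and under $g=(1+\varepsilon_Nx_1)f$. The power of a tree test exceeds its size by at most $\delta_N(f)$, even if the test is designed for this pair of hypotheses.

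**Theorem 2.** *In the usual limiting regime, suppose that $\varepsilon_N/\rho_N\to0$.*

(a) *There are $f_N\in\mathscr F$ with $\inf_N\int x_1^2f_N\,dx>0$ and $\delta_N(f_N)\to0$.*

(b) *For all $f$ in a residual subset of $\mathscr F$, $\liminf_N\delta_N(f)=0$.*

The alternatives in both parts are regular, with $\psi$ equal on $Q$ to a multiple of $x_1$, and have $\Delta_N$ of order $\varepsilon_N$.

The *multivariate Smirnov test* of [9] uses the height-directed rule. It rejects $H_0$ when
$$D_{m,n}=\frac N{mn}\max_{k\le N}|y_1+\dots+y_k|$$
exceeds the level-$\alpha$ critical value of the univariate Smirnov test.

**Theorem 3.** *In the usual limiting regime, the following hold, whatever label-free rule breaks the ties in the traversal.*

(a) *If $d=2$, the multivariate Smirnov test is consistent against every $f\ne g$.*

(b) *If $d\ge3$, then for all $\phi$ in a residual subset of $\mathscr F$, its power against*
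$$f=2\phi\,\mathbf 1\{x_1<0\},\qquad g=2\phi\,\mathbf 1\{x_1>0\}$$
*tends to $\alpha$ along a subsequence.*

Thus for $d\ge3$ the test can fail even when a hyperplane separates the two samples.

The positive results rest on a geometric fact. For a closed ball $B$, let $2B$ be the concentric ball of twice the radius. Let $\mathscr N(B)$ be the number of components of the subgraph of $\mathscr T$ induced on $2B$ that meet $B$.

**Theorem 4.** *There is a constant $C_d$ such that $E\mathscr N(B)\le C_d\,\beta_N$ for all densities $f,g$, all $m,n\ge1$ and all balls $B$.*

**Remark 1.** Apart from the logarithm, $\rho_N$ is $N^{-3/8}$ for $d=2$ and $N^{-1/3}$ for $d=3$. In every dimension it is smaller than $N^{-1/4}$ by a power of $N$. The runs statistic compares only adjacent vertices. Theorem 4 implies that much longer stretches of the traversal, of length a small multiple of $\kappa_N$, are typically still confined to small regions. The Smirnov statistic detects an imbalance of order $\kappa_N$ in one such stretch when $\kappa_N/\sqrt N\to\infty$. This holds for $d=2$, thanks to the logarithm, and fails for $d\ge3$.

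**Remark 2.** The densities in Theorems 2 and 3(b) are very irregular. We do not determine the best rate at a fixed smooth density, nor whether the Smirnov test is consistent for smooth densities when $d\ge3$. Theorem 2 does not restrict tests that use the coordinates of the observations.

**Remark 3.** Several ingredients have precedents. Chi-square statistics at several resolutions and lower bounds by random signs are due to Ingster [11, 12]; see [2] for two samples. Depth-first search is used to turn a graph into a chain in [15], and a shortest Hamiltonian path gives distribution-free ranks in [5]. For the homogeneous Poisson process in the plane, the crossing estimates of [1] are much stronger than Theorem 4. For arbitrary densities the order $\beta_N$ cannot be improved (see the end of Section 4). Our proof compares a frequent configuration with a rare one by a local modification, a device familiar from percolation [6].

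## 2. The number of long branches

In this section $C$ and $c$ are positive constants depending only on $d$. By scaling and translation, $B$ is the unit ball. We may assume that $N$ is large. Put $t=(\log N/N)^{1/d}$, so that $t^{1-d}=\beta_N$. The *depth* of $x$ is $2-|x|$, and the *shell* $S_j$, $j\ge0$, consists of the points of depth in $[jt,(j+1)t)$. Let $\nu$ be the measure with density $mf+ng$. Below, $\omega$ denotes a nice set.

We begin with a standard packing bound.

**Lemma 1.** *If $\omega$ has at most $N$ points, then, with sums over the edges $e$ of $\mathscr T(\omega)$ having an endpoint in $2B$,*
$$\sum_e\min(|e|,1)\le CN^{1-1/d},\qquad \sum_{e:\,|e|>t}\min(|e|,1)\le Ct^{1-d}. \tag{2}$$

**Proof.** Let $0<r\le1$. Divide $2B$ into at most $Cr^{-d}$ cells of diameter less than $r/2$, and the unit sphere into at most $C$ cells of diameter at most $1/2$. Suppose that two edges $uv$ and $u'v'$ have $u,u'$ in one cell and directions in one cell, and that $|u-v|>|u'-v'|\ge r$. Then
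$$|v-v'|\le|u-u'|+|u-v|-\tfrac12|u'-v'|<|u-v|.$$
So $u,u',v',v$ is a chain of steps shorter than $|u-v|$, which is impossible. Hence at most $Cr^{-d}$ of the edges have length at least $r$. There are also at most $N$ edges in all, and integration over $r$ gives (2). □

We next grow a forest inward from $S_0$ by Prim's algorithm. The points of $\omega\cap S_0$ are called *roots*. Initially they are the only *captured* points, and each forms its own tree. At each step, take the closest pair $(x,z)$ with $x$ captured and $z\in\omega\cap2B$ uncaptured. If $|x-z|\le t$, capture $z$ and attach it to $x$. Otherwise, or if there is no such pair, stop. Let $T_u(\omega)$ be the final tree of the root $u$. The forest has two properties.

(F1) *Its edges belong to $\mathscr T(\omega)$.* Indeed, uncaptured points of $2B$ are more than $t$ away from the complement of $2B$. So each chosen edge is the shortest one from these points to the rest of $\omega$.

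(F2) *If some points other than roots are deleted, no new point is captured, and every path of the forest that starts at a root and avoids the deleted points is still in the forest.* To see this, join the points of $\omega\cap2B$ at distance at most $t$, and merge the roots into one vertex. The forest is the MST of the component of that vertex. An edge of this component belongs to the MST exactly when no path of shorter edges joins its ends, and deletions create no paths.

Call a tree of the forest *deep* if it contains a point of depth at least $1/2$.

**Lemma 2.** *For the forest grown on the pooled sample, $\mathscr N(B)$ is at most the number of deep trees plus $Ct^{1-d}$.*

**Proof.** Assume that $\mathscr N(B)\ge2$. By (F1), it suffices to bound the number $M$ of components that meet $B$ and contain no captured point of depth at least $1/2$. Each of these has an edge leading out of $2B$. So each provides a path of $\mathscr T$ that starts in $B$ and is stopped at its first vertex of depth less than $1/2$. These paths have no common edges.

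There are at least $c/t$ shells lying between depths $1/2$ and $1$. For each such shell, each path either has a vertex in it, necessarily uncaptured, or has an edge longer than $t$ that jumps over it. By (2), the total number of jumps is at most $Ct^{-d}$.

Uncaptured points $x,x'$ of $2B$ in different components are more than $t$ apart. Otherwise the path of $\mathscr T$ between them would have all steps at most $t$. It could not leave $2B$ without visiting a root, and then $x$ would be captured. Hence at most $Ct^{1-d}$ of the paths have a vertex in any given shell. Summing over the shells gives $M\le Ct^{1-d}$. □

Let $\mathscr J$ be the set of $j$ for which $S_j$ lies between depths $1/4$ and $1/2$. Then $|\mathscr J|\ge c/t$, and a deep tree meets $S_j$ for every $j\in\mathscr J$. For a root $u$ and $j\in\mathscr J$, call $(u,j)$ a *tip* of $\omega$ if $T_u(\omega)$ meets $S_{j-1}$ but not $S_j$.

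**Lemma 3.** (a) *If $\omega$ has at most $N$ points, it has at most $CN^{1-1/d}$ tips.*

(b) *If $j\in\mathscr J$ and $\xi=T_u(\omega)\cap S_j$ is not empty, then $(u,j)$ is a tip of $\omega\setminus\xi$.*

**Proof.** The shells met by a tree are consecutive, so each root has at most one tip. A tree with a tip has total length at least $1/4-2t$. Thus (a) follows from (F1) and (2).

For (b), (F2) shows that deleting $\xi$ leaves every point of every other tree with its original root, and captures no new point. Hence $T_u(\omega\setminus\xi)\subset T_u(\omega)\setminus\xi$, and this set misses $S_j$. A path in $T_u(\omega)$ from $u$ to $\xi$ survives up to the vertex preceding its first visit to $S_j$. That vertex lies in $S_{j-1}$. □

We now bound the ways of undoing such a deletion. The *territory* $A_u(\omega)$ is the set of $z\in2B\setminus(S_0\cup\omega)$ such that $\omega\cup\{z\}$ is nice and $z\in T_u(\omega\cup\{z\})$. Different roots have disjoint territories. In the next lemma a $k$-tuple $\xi$ is identified with the set of its entries.

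**Lemma 4.** *For every root $u$ of $\omega$ and every $j\in\mathscr J$,*
$$\sum_{k\ge1}\frac1{k!}\int_{S_j^k}\mathbf 1\{\xi\subset T_u(\omega\cup\xi)\}\exp\{-\nu(A_u(\omega\cup\xi)\cap S_j)\}\,\nu^k(d\xi)\le1. \tag{3}$$

**Proof.** Let $\zeta$ be a Poisson process on $S_j$ with intensity measure $\nu$. Call $\xi\subset\zeta$ *admissible* if $\xi\subset T_u(\omega\cup\xi)$ and no point of $\zeta\setminus\xi$ lies in $A_u(\omega\cup\xi)$. By the multivariate Mecke equation ([14], Theorem 4.4), the left side of (3) is the expected number of nonempty admissible sets. It suffices to show that there is almost surely at most one.

Run the algorithm on $\omega\cup\zeta$ with one change: a point of $\zeta$ that is about to be attached to a tree other than that of $u$ is discarded permanently. Let $\xi$ be admissible. We claim that the modified run makes the same captures as the ordinary run on $\omega\cup\xi$, and discards only points of $\zeta\setminus\xi$.

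Suppose that this holds up to some step, at which the pair $(x,z)$ is selected. If $z\in\omega\cup\xi$, then $(x,z)$ is also the next pair in the run on $\omega\cup\xi$. It is not discarded, because $\xi\subset T_u(\omega\cup\xi)$. If $z\in\zeta\setminus\xi$, then $z$ was available, and was not selected, at all earlier steps. So the ordinary run on $\omega\cup\xi\cup\{z\}$ has made the same captures so far, and now attaches $z$ to $x$. Since $z\notin A_u(\omega\cup\xi)$, the point $x$ is not in the tree of $u$, and $z$ is discarded. This proves the claim by induction.

When the modified run stops, so does the run on $\omega\cup\xi$. Thus $\xi$ is the set of points of $\zeta$ captured by the modified run, and is therefore unique. □

**Proof of Theorem 4.** Let $\mathscr Z_{m,n}$ be the pooled sample, and put $a=(\log N)/(2d)$. Consider the pairs $(u,j)$ with $j\in\mathscr J$ for which $T_u(\mathscr Z_{m,n})$ meets $S_j$. Call such a pair *thin* if
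$$|T_u(\mathscr Z_{m,n})\cap S_j|\le a\quad\text{and}\quad\nu(A_u(\mathscr Z_{m,n})\cap S_j)\le a.$$
Trees are disjoint, and so are territories, so at most $2N/a$ pairs are not thin. If $H$ is the number of thin pairs, then
$$|\mathscr J|\cdot\#\{\text{deep trees}\}\le 2N/a+H. \tag{4}$$

Let $F(\omega,\xi)$ count the tips $(u,j)$ of $\omega$ for which $\xi\subset S_j\cap T_u(\omega\cup\xi)$ and $\nu(A_u(\omega\cup\xi)\cap S_j)\le a$. By Lemma 3(b),
$$H\le\sum_{\xi\subset\mathscr Z_{m,n},\ 1\le|\xi|\le a}F(\mathscr Z_{m,n}\setminus\xi,\ \xi).$$
The sets $\xi$ containing $i$ of the $X$'s and $l$ of the $Y$'s contribute, in expectation,
$$\binom mi\binom nl E\int F(\mathscr Z_{m-i,n-l},\xi)\,(f^{\otimes i}\otimes g^{\otimes l})(\xi)\,d\xi\le\frac1{(i+l)!}E\int F(\mathscr Z_{m-i,n-l},\xi)\,\nu^{i+l}(d\xi).$$
The inequality comes from expanding $(mf+ng)^{\otimes(i+l)}$. By Lemmas 3(a) and 4, the right side is at most $Ce^aN^{1-1/d}$. Therefore
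$$EH\le C(a+1)^2N^{1-1/(2d)}\le CN/\log N .$$
By (4), the expected number of deep trees is at most $CtN/\log N=C\beta_N$. Lemma 2 completes the proof. □

## 3. Proof of Theorem 1

We omit the index $N$ from the densities. For bounded continuous $\psi$, let $\psi_I$ be the average of $\psi(Z_i)$ over the block $I$, and put
$$R_K=\sum_I\sum_{i\in I}(\psi(Z_i)-\psi_I)^2 .$$

**Lemma 5.** *For tight sequences of densities, $\lim_{k\to\infty}\limsup_{N\to\infty}N^{-1}ER_{K_k}=0$.*

**Proof.** First let $B,B'$ be balls with $2B\cap2B'=\emptyset$. The components counted by $\mathscr N(B)$ and $\mathscr N(B')$ are disjoint subtrees of $\mathscr T$, say $s$ in all. If $s\ge1$, they can be separated from one another by deleting $s-1$ edges. The depth-first walk crosses each edge twice. It crosses a deleted edge while listing any block that meets both $B$ and $B'$. Hence at most $2\mathscr N(B)+2\mathscr N(B')$ blocks meet both balls.

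Given $\gamma>0$, choose a compact set $W$ outside which $f+g$ has mass at most $\gamma$ for all $N$. Choose $r>0$ so that $|\psi(x)-\psi(x')|^2\le\gamma$ whenever $x,x'\in W$ and $|x-x'|\le6r$. Cover $W$ by $L$ balls of radius $r$. Call a block *bad* if it meets two of these balls whose centers are more than $4r$ apart. By Theorem 4, the expected number of bad blocks is at most $4C_dL^2\beta_N$.

In any other block, the points in $W$ are within $6r$ of each other. A sum of squares is smallest about the mean, so
$$N^{-1}ER_K\le\gamma+4\|\psi\|_\infty^2\,\big(\gamma+4C_dL^2K\beta_N/N\big).$$
Since $K_k\beta_N/N\to2^{-k}$, the lemma follows. □

Let $\pi=mf/(mf+ng)$ and $w_i=\pi(Z_i)-p_N$. For a sequence $(u_i)$, write $u(I)=\sum_{i\in I}u_i$. Put
$$\Lambda=\sum_Iw(I)^2,\qquad G=\Big\{\sum_i|w_i|\le p_Nq_NN/6\Big\}.$$

**Lemma 6.** *There is a constant $C$, depending only on $p$, such that for large $N$, all $K\le\kappa_N$ and all $x>0$,*
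$$P\Big(G\cap\Big\{\big|\sqrt{NK}\,U_K-\Lambda+\textstyle\sum_iw_i^2\big|>x\sqrt{K\Lambda+NK}\Big\}\Big)\le Cx^{-2}.$$

**Proof.** Under a second law $P'$, let the $N$ points be independent with density $p_Nf+q_Ng$. Given their positions, let each be labeled $X$ with probability $\pi(Z_i)$, independently. Then $P$ is $P'$ conditioned on having $m$ labels $X$, an event of probability at least $cN^{-1/2}$.

Split the blocks into two groups, each covering at most $2N/3$ indices. On $G$, the labels outside either group have total conditional variance at least $p_Nq_NN/6$ under $P'$. A sum of independent Bernoulli variables with variance $\sigma^2$ has all point probabilities at most $C/\sigma$. Consequently $P(A)\le CP'(A)$ for every event $A\subset G$ determined by the positions and the labels of one group.

Under $P'$ and given the positions, the variables $e_i=y_i-w_i$ are independent and centered. The contribution of a block $I$ to $\sqrt{NK}\,U_K$ is
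$$w(I)^2-\sum_{i\in I}w_i^2+2\sum_{i\in I}e_i\,(w(I)-w_i)+\sum_{i,j\in I,\ i\ne j}e_ie_j.$$
Summed over either group, the last two terms have conditional mean zero and conditional variance at most $3(K\Lambda+NK)$. Apply Chebyshev's inequality to each group. □

**Proof of Theorem 1.** Under $H_0$ we have $w_i=0$, so Lemma 6 gives $P(U>x)\le C\sum_k(kx)^{-2}$. The critical values are therefore bounded. It remains to show that $U\to\infty$ in probability under the alternatives. Passing to subsequences, we may assume that $\Delta_N$ either tends to zero or is bounded away from zero.

Let $\psi$ be as in (1). There are at most $2N/K$ blocks, so for any $(u_i)$ the Cauchy–Schwarz inequality gives
$$\Big|\sum_iu_i\psi(Z_i)\Big|\le\|\psi\|_\infty\Big(\frac{2N}K\sum_Iu(I)^2\Big)^{1/2}+\Big(R_K\sum_iu_i^2\Big)^{1/2}. \tag{5}$$

Suppose first that $\Delta_N\to0$, and take $u_i=w_i$. Since $(\pi-p_N)(mf+ng)=Np_Nq_N(f-g)$,
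$$E\sum_iw_i^2\le N\Delta_N^2,\qquad E\sum_iw_i\psi(Z_i)=Np_Nq_N\int\psi\,(f-g)\,dx.$$
In particular $P(G)\to1$. The variance of the second sum is at most $\|\psi\|_\infty^2N\Delta_N^2$, and $N\Delta_N^2\to\infty$. By (1), the left side of (5) is thus at least $pqN\Delta_N/2$ with probability tending to $1$.

Fix $\gamma>0$. By Lemma 5 and Markov's inequality, there is a $k$ such that, for $K=K_k$ and large $N$, the last term of (5) exceeds $pqN\Delta_N/4$ with probability at most $\gamma$. Hence, for a constant $c>0$,
$$\Lambda\ge cKN\Delta_N^2 \tag{6}$$
with probability at least $1-\gamma-o(1)$. On the event (6),
$$\frac{\sum_iw_i^2}\Lambda=O_P\Big(\frac1K\Big),\qquad \frac{K\Lambda}{\Lambda^2}\le\frac1{cN\Delta_N^2},\qquad\frac{\sqrt{NK}}\Lambda\le\frac{2^{k/2}\rho_N^2}{c\,\Delta_N^2},$$
and all three bounds tend to zero. By Lemma 6, outside a further event of probability $o(1)$,
$$U_K\ge\frac{\Lambda}{2\sqrt{NK}}\ge c\,2^{-k/2-1}(\Delta_N/\rho_N)^2\to\infty.$$
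Since $U\ge U_K/k$ and $\gamma$ is arbitrary, $U\to\infty$ in probability.

Now suppose that $\Delta_N$ is bounded away from zero, and take $u_i=y_i$. The sum $\sum_iy_i\psi(Z_i)$ has mean $Np_Nq_N\int\psi\,(f-g)\,dx$ and variance $O(N)$, and $\sum_iy_i^2\le N$. As before, (5) shows that for every $\gamma>0$ there are $k$ and $c>0$ such that, with $K=K_k$,
$$P\Big(\sum_Iy(I)^2\ge cKN\Big)\ge1-\gamma-o(1). \tag{7}$$
On this event $U_K\ge(cKN-N)/\sqrt{NK}\to\infty$. □

## 4. Proof of Theorem 2

We perturb a given density so that the MST becomes a comb whose two sides cannot be told apart.

Write $x=(x_1,x')$. Let $\phi\in\mathscr F$ be bounded and bounded away from zero on $Q$; such densities are dense in $\mathscr F$. Fix a small $\eta>0$. Constants may now depend on $d,p,\phi$ and $\eta$. Let $b=b_N\to0$, with $1/b$ an integer and
$$Nb^d/\log N\to\infty. \tag{8}$$

Divide $[0,1]^{d-1}$ into $J=b^{1-d}$ cubes $Q_1,\dots,Q_J$ of side $b$, numbered so that consecutive cubes share a face. Let $Q_j^\circ$ be the cube concentric with $Q_j$ of side $(1-4\eta)b$. The *teeth* are the sets
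$$Q_j^{\pm}=\{x\in Q:\ \pm x_1\ge\eta b,\ x'\in Q_j^\circ\}.$$
The *spine* $\Gamma$ is the polygonal path in the hyperplane $x_1=0$ through the centers of $Q_1,\dots,Q_J$, parametrized by arc length.

For $0\le\tau<\eta b/20$, define a distribution $\phi^\tau$ as follows. With probability $1-\eta$, draw a point from $\phi$ conditioned on the union of the teeth. With probability $\eta$, draw a *spine point* $\Gamma(s)+\tau V$, where $s$ is uniform and $V$ is independent and uniform in the unit ball. For $\tau>0$ this distribution has a density $\phi^\tau\in\mathscr F$, and
$$\|\phi^\tau-\phi\|_1\le C_\phi\,\eta, \tag{9}$$
where $C_\phi$ depends only on $d$ and $\phi$. We record spine points by their coordinates $(s,V)$, so that the samples for all $\tau\ge0$ are defined on one space.

Put $r=\eta b/10$. Let $\mathscr E$ be the event that every point of every tooth is within distance $r$ of an observation in that tooth, and every point of $\Gamma$ is within arc length $r$ of one of the sampled points $\Gamma(s)$. In all our applications the pooled sample has intensity at least $cN\phi^0$ when $\tau=0$. A union bound over small cubes and arcs then gives $P(\mathscr E^c)\le Cb^{-d}\exp(-cNb^d)$, which tends to zero by (8).

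**Lemma 7.** *Almost surely on $\mathscr E$, the MST for $\tau=0$ consists of the path through the spine points in their order along $\Gamma$, the MST of the observations in each tooth, and the shortest edge from each tooth to a spine point. For the teeth $Q_j^\pm$, this spine point has $x'\in Q_j$. The graph is unchanged by all sufficiently small displacements of the points.*

**Proof.** The observations in one tooth are connected by steps of length at most $2r$, and so are the spine points. The distance from the observations in a tooth to the spine points lies between $\eta b$ and $1.2\eta b$. Different teeth are at least $2\eta b$ apart. Inserting edges in increasing order of length therefore connects each tooth and the spine internally, and then joins each tooth to the spine by one edge. That edge ends above $Q_j$, because $Q_j^\circ$ is at distance $2\eta b$ from the boundary of $Q_j$.

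Two spine points within distance $2r$ lie on the same segment of $\Gamma$ or on adjacent segments. Adjacent segments are collinear or perpendicular, so any intermediate spine points give a chain of shorter steps. Hence the MST of the spine points is the stated path. The last assertion holds because all distances are almost surely distinct. □

**Proof of Theorem 2.** We have
$$N^2\varepsilon_N^4b^{d-1}=(\varepsilon_N/\rho_N)^4\,(Nb^d/\log N)^{1-1/d}.$$
We may therefore choose $b$ so that (8) holds and
$$N^2\varepsilon_N^4b^{d-1}\to0. \tag{10}$$

For $\theta\in\{-1,1\}^J$, let $g_\theta$ equal $(1+\varepsilon_N\theta_jx_1)\phi^\tau$ on $Q_j^+\cup Q_j^-$, and $\phi^\tau$ elsewhere. By symmetry it is a density. Let $P_\theta$ be the law of the data when $f=\phi^\tau$ and $g=g_\theta$. Let $P_+$ correspond to $\theta=(1,\dots,1)$, and $P_0$ to $f=g=\phi^\tau$. In the coordinates above, none of these laws depends on $\tau$. The law $P_+$ is within $n\tau$ in total variation of the alternative $g=(1+\varepsilon_Nx_1)\phi^\tau$.

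Put $\bar P=2^{-J}\sum_\theta P_\theta$ and $v_j=\int_{Q_j^+\cup Q_j^-}x_1^2\phi^\tau\,dx$. Then $v_j\le Cb^{d-1}$ and $\sum_jv_j\le1$. With $\theta,\theta'$ independent and uniform,
$$\int\Big(\frac{d\bar P}{dP_0}\Big)^2dP_0=E\Big(1+\varepsilon_N^2\sum_j\theta_j\theta_j'v_j\Big)^n\le\exp\Big(\tfrac12n^2\varepsilon_N^4\sum_jv_j^2\Big)\to1$$
by (10). Thus the total variation distance between $\bar P$ and $P_0$ tends to zero.

Now fix $N$ and $\theta$, and let $\mathscr L_\theta^\tau$ be the law of the marked tree under $P_\theta$. We claim that
$$\limsup_{\tau\downarrow0}\ d_{TV}(\mathscr L_\theta^\tau,\mathscr L_+^\tau)\le P_+(\mathscr E^c). \tag{11}$$

Let $\sigma$ reflect, in the hyperplane $x_1=0$, the observations in those teeth $Q_j^\pm$ for which $\theta_j=-1$. It carries $P_+$ to $P_\theta$ and preserves $\mathscr E$. By Lemma 7, on $\mathscr E$ it also preserves the marked tree for $\tau=0$.

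To handle the edge lengths for $\tau>0$, define a map $\Theta_\tau$ on $\mathscr E$. It translates the observations in each tooth by $\tau V$, where $V$ belongs to the spine point to which that tooth is attached at $\tau=0$. For almost every data set $\omega\in\mathscr E$ and all small $\tau$, the MST of $\Theta_\tau\omega$ is the graph of Lemma 7. All its edges outside the spine have the same lengths as at $\tau=0$, and its spine is not affected by $\sigma$. Hence $\Theta_\tau\omega$ and $\Theta_\tau\sigma\omega$ have the same marked tree for all small $\tau$.

The event $\mathscr E$ splits into finitely many pieces according to which observations lie in which teeth and where the teeth are attached. On each piece, given the spine coordinates, the other observations have a joint density, and $\Theta_\tau$ translates them by a fixed vector of size $O(\tau)$. Translation is continuous in $L^1$. So the image under $\Theta_\tau$ of the restriction of $P_+$ to $\mathscr E$ converges in total variation to that restriction. The same holds for $P_\theta$. Together with the preceding paragraph, this proves (11).

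There are finitely many $\theta$ for each $N$. We can thus choose $\tau_N>0$ so small that $n\tau_N\to0$ and $\max_\theta d_{TV}(\mathscr L_\theta^{\tau_N},\mathscr L_+^{\tau_N})\to0$. Averaging over $\theta$ and using the bound for $\bar P$, we obtain
$$\delta_N(\phi^{\tau_N})\to0. \tag{12}$$
Taking $\phi$ uniform and $\eta$ small gives (a).

For (b), note that $|\delta_N(f)-\delta_N(f')|\le2N\|f-f'\|_1$. The set
$$\bigcup_{N\ge k}\{f\in\mathscr F:\ \delta_N(f)<1/k\}$$
is therefore open for each $k$. It is dense by (9) and (12), since $\phi$ and $\eta$ can be chosen freely. On the intersection of these sets, $\liminf_N\delta_N(f)=0$. □

The construction also shows that Theorem 4 is sharp. Let $B$ have center $(\frac12,\dots,\frac12)$ and radius $\frac18$. When the MST is as in Lemma 7, different teeth lie in different components of its restriction to $2B$, so $\mathscr N(B)\ge cb^{1-d}$. The divergence in (8) may be arbitrarily slow. Hence $\beta_N$ cannot be replaced by any sequence of smaller order.

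## 5. Proof of Theorem 3

Under $H_0$, the variable $(mn/N)^{1/2}D_{m,n}$ converges in law to the supremum of the absolute value of a Brownian bridge. This limit has a continuous distribution function, strictly increasing on $(0,\infty)$.

**Proof of (a).** A fixed pair $f\ne g$ is regular, so (7) applies. On the event in (7), some block has $|y(I)|\ge K\sqrt{c/2}$. Therefore
$$\max_l|y_1+\dots+y_l|\ge K\sqrt{c/8}.$$
For $d=2$ we have $K\ge2^{-k}\sqrt{N\log N}$. As $\gamma$ is arbitrary, $\sqrt N\,D_{m,n}\to\infty$ in probability. □

**Proof of (b).** Use the comb of Section 4, with $b\sim N^{-1/d}\log N$. Then (8) holds, and $Nb^{d-1}=o(\sqrt N)$ because $d\ge3$. Let $f$ and $g$ be the two normalized halves of $\phi^\tau$. Say that an observation is in *column* $j$ if $x'\in Q_j$. By symmetry, the column has the same distribution under $f$ as under $g$.

Choose $\tau=\tau_N>0$ so small that, with probability tending to $1$, the MST is the graph of Lemma 7 and all columns are as at $\tau=0$. By binomial tail bounds, there is a deterministic $M$ of order $Nb^{d-1}$ such that, with probability tending to $1$, each column has at most $M$ observations and at least $cM$ spine points. We work on these events.

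Let $v_1,\dots,v_L$ be the spine path. Every vertex is within graph distance $M$ of the spine vertex to which it is attached. Suppose that the root is $v_i$ or lies in a tooth attached to $v_i$. Reversing the numbering if necessary, assume that $i\le(L+1)/2$. The eccentricity of the root is at most $L-i+2M$, and that of $v_1$ is at least $L-1$. Hence $i\le3M$.

Follow the path from the root to $v_{L-5M}$. At each vertex before the last, the subtree that continues the path has height at least $5M$, and every other subtree has height at most $4M$. The height-directed rule therefore continues along this path only after visiting all the other subtrees. So for $i<k\le L-5M$, the vertices listed before $v_k$ are exactly $v_1,\dots,v_{k-1}$ and the observations in the teeth attached to them. The first $3M$ and the last $5M+1$ spine vertices, with their teeth, occupy a bounded number of columns. It follows that every initial segment of the traversal differs by $O(M)$ points from the union of the first $j$ columns, for some $j$.

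Now sort the observations by column instead, breaking ties uniformly at random. In this list all arrangements of the labels are equally likely, so its Smirnov statistic $D^*$ has the null distribution. Reversing the list does not change $D^*$. For each $l$, the first $l$ entries of the traversal differ by $O(M)$ points from those of this list or of its reversal. Hence
$$\sqrt N\,|D_{m,n}-D^*|=O(M/\sqrt N)\to0$$
with probability tending to $1$.

Write $\Pi_N(\phi)$ for the power against the pair of densities formed from $\phi$ as in the theorem. We have shown that $\Pi_N(\phi^{\tau_N})\to\alpha$. For each $N$, the function $\Pi_N$ is continuous on $\mathscr F$. By (9), each of the sets
$$\bigcup_{N\ge k}\{\phi\in\mathscr F:\ |\Pi_N(\phi)-\alpha|<1/k\}$$
is open and dense. Their intersection is the required residual set. □
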